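\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{Two-level Restricted Additive Schwarz Preconditioners without Local Eigenproblems for Heterogeneous Helmholtz Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local eigenproblems dominate the cost of the two-level restricted additive Schwarz (RAS) preconditioner based on the multiscale spectral generalized finite element method (MS-GFEM). We ask whether the eigenfunctions can be replaced by local solutions whose boundary data are prescribed independently of the medium. We prove a positive and a negative result.

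The positive result concerns box-shaped subdomains in dimension $d=2,3$. The wave-speed coefficient may be any bounded measurable function, while the principal coefficient $A$ is scalar and $\alpha$-H\"older continuous near the artificial boundaries. For a fixed wavenumber $k$, stable local problems and a sufficiently fine mesh, $n$ polynomial impedance data give a local error $O(\exp(-cn^{\min\{1,2\alpha\}/(d-1)}))$. For $\alpha\ge1/2$ this is the optimal exponent. If the preconditioner is built with a small absorption, GMRES for the original system converges at any prescribed rate, for subdomains of any size $H\gtrsim k^{-1}$. For example, with $A=I$, generous overlap and oversampling, mesh size $h\sim k^{-1-\gamma}$ ($\gamma>0$), and a discrete stability constant polynomial in $k$, the coarse space needs only $O((kH\sqrt{\log k}+\log k)^{d-1})$ local solves per subdomain for large $k$.

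The negative result shows that in three dimensions the continuity assumption cannot simply be dropped, even for $k=0$ and a slab-shaped subdomain. For every $n$-dimensional space of boundary data there is a scalar coefficient, with contrast as close to one as desired, for which the error is at least $cn^{-b}$. The constants $b$ and $c$ depend only on the bound for the contrast.
\end{abstract}

\noindent{\bf MSC Classes:} {\tt 65N30, 65N55, 65F10, 35B60}

\section{Introduction}
High-frequency Helmholtz problems lead to large indefinite linear systems. In seismic imaging these systems must be solved for many sources and for a sequence of media whose wave speed has no useful regularity. Two-level domain decomposition methods suit this task, provided that the coarse space is both small and cheap to build.

Piecewise-polynomial coarse spaces are cheap, but the known convergence results require them to resolve the wavelength throughout the domain \cite{GST}. Spectral coarse spaces are built from local eigenproblems and can be much smaller; see \cite{HkGenEO,overview,HuLi}. Ma, Alber, Scheichl and Zhang \cite{MASZ} derived such a preconditioner from MS-GFEM \cite{BL,MAS}. They showed that GMRES converges at least at a rate given by the error of the multiscale method. Their theory requires subdomains of size $H\lesssim k^{-1}$, and their bounds for the local error with $n$ eigenfunctions become small only for $n\gtrsim(kH)^{d+1}$. They conjectured the decay rate $\exp(-cn^{1/(d-1)})$. For diffusion problems with $L^\infty$-coefficients, this rate has since been proved by Jin and by Hauck, Ma and Peterseim; see \cite{HMP} and the references there.

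The first of the open practical issues in \cite{MASZ} is the local eigenproblems. They account for most of the work, and their memory requirements limit the subdomain size. There is an obvious alternative: solve the local problem, whose matrix has to be factorized anyway, for $n$ prescribed boundary data. This is the classical oversampling construction \cite{HouWu}. It has been used to implement MS-GFEM \cite{BLSS}, and related constructions underlie edge multiscale methods \cite{FCL} and their Helmholtz preconditioners \cite{FGLL,FGLW}. Explicit local spaces are well understood for constant or analytic coefficients \cite{Melenk,MHP}. In a rough medium, however, the trace of a solution is rough, and approximating it gives only algebraic rates, as in \cite{FCL}. Random data do nearly as well as eigenfunctions \cite{BS,CEGL,CLLW}, but that guarantee holds with high probability for one given medium. It does not say whether one set of data can serve all media.

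In this paper we show that one set of data can serve all bounded wave speeds, and that in three dimensions no set can serve all bounded elliptic principal coefficients. Throughout, the domain and the subdomains are boxes.
\begin{itemize}
\item If $A$ is scalar and H\"older continuous near the artificial boundary, polynomial impedance data give exponential convergence for arbitrary bounded wave-speed coefficients (Theorem~\ref{thm:local}). The estimate is explicit in $k$ and holds for finite elements on unstructured meshes that satisfy a resolution condition. H\"older exponent $1/2$ already gives the optimal exponent $1/(d-1)$.
\item The resulting preconditioner, built with a small absorption, is a contraction for subdomains of any size $H\gtrsim k^{-1}$ (Theorem~\ref{thm:global}). It needs no eigenproblem and no assumption on local stability. The global stability constant enters only through its logarithm. In the setting of Corollary~\ref{cor:global}, the number of local functions is $(kH)^{d-1}$ up to logarithms.
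\item In three dimensions, already for $k=0$ on a slab, no choice of boundary data converges faster than algebraically, uniformly over scalar coefficients close to one in $L^\infty$ (Theorem~\ref{thm:lower}).
\end{itemize}

The positive results do not rest on approximating the trace of a solution. We prove instead that an adjoint solution whose trace is orthogonal to the data is exponentially small near the artificial boundary. Passing between approximation and unique continuation by duality goes back to Lax \cite{Lax}; see \cite{RS} for a quantitative version. The weight that we use is a standard Carleman weight \cite{Hormander}. The new step is to apply it only to the low tangential modes, and to treat the wave speed, the roughness of $A$ and the finite element error as perturbations of the same kind. That scalar coefficients admit unique continuation below Lipschitz regularity was shown by Jeznach \cite{Jeznach} for exponents above $2/3$. The use of absorption in a preconditioner follows \cite{GGS}. The negative result uses the mode-switching construction of Pli\'s and Miller \cite{Plis,Miller} and the isotropic approximation of Marino and Spagnolo \cite{MS}.

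Section~\ref{sec:local} defines the local spaces and proves their exponential convergence. Section~\ref{sec:ras} treats the preconditioner and GMRES. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:conclusion} concludes.

\section{Local spaces from prescribed boundary data}\label{sec:local}
\subsection{Problem formulation and discretization}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a rectangular box. The Helmholtz equation $-\dive(A\nabla u)-k^2V^2u=f$ with impedance boundary conditions has the sesquilinear form
\[
\B(u,v)=\int_\Omega\big(A\nabla u\cdot\nabla\bar v-k^2V^2u\bar v\big)-\ii k\int_{\partial\Omega}\beta u\bar v .
\]
\begin{assumption}\label{ass:coef}
The coefficients are measurable, $A$ is real symmetric with $0<a_{\min}I\le A\le a_{\max}I$, and $0\le V\le V_{\max}$, $0\le\beta\le\beta_{\max}$.
\end{assumption}
Let $U_h(\Omega)$ be the Lagrange finite element space of fixed degree on a shape-regular simplicial mesh with largest element diameter $h$. Let $I_h$ be the nodal interpolant. For a union of elements $D$, we denote the restricted space by $U_h(D)$. For $s>0$ we set
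\[
\|v\|_{s,D}^2=\|\nabla v\|_{L^2(D)}^2+s^2\|v\|_{L^2(D)}^2 .
\]
We write $\|\cdot\|_k$ and $(\cdot,\cdot)_k$ for the norm and inner product with $s=k$ and $D=\Omega$. The discrete problem $\B(u_h,v)=F(v)$ for all $v\in U_h(\Omega)$ is written as $\mathbf{Bu}=\mathbf F$.

Let $\omega_i\subset\omega_i^*\subset\Omega$, $i=1,\dots,N$, be boxes that are unions of elements. The \emph{artificial boundary} $\Gamma_i$ is the union of the closed faces of $\omega_i^*$ that do not lie in $\partial\Omega$. Let $\{\chi_i\}$ be a Lipschitz partition of unity on $\overline\Omega$ with $0\le\chi_i\le1$ and $\operatorname{supp}\chi_i\subset\overline{\omega_i}$.

\begin{assumption}\label{ass:dd}
There are lengths $\delta\le H$, with $k\delta\ge c_0>0$, such that:
\begin{itemize}
\item[(i)] the side lengths of $\omega_i^*$ lie in $[\delta,H]$, $\dist(\omega_i,\Gamma_i)\ge\delta$, and $|\nabla\chi_i|\le C_\chi/\delta$;
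\item[(ii)] each point lies in at most $\xi$ of the boxes $\widehat\omega_i$ obtained by enlarging $\omega_i^*$ by $\delta$ in every direction within $\Omega$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:holder}
There are $\alpha\in(0,1]$ and $\ell_a\in(0,\infty]$ such that, on each set $\{x\in\omega_i^*:\dist(x,\Gamma_i)<\delta\}$, we have $A=aI$ with $|a(x)-a(x')|\le(|x-x'|/\ell_a)^\alpha$.
\end{assumption}
No regularity is required of $V$ or $\beta$ anywhere, or of $A$ outside these sets. The case $A=I$, which includes the Marmousi and Overthrust benchmarks, corresponds to $\alpha=1$ and $\ell_a=\infty$.

In Sections~\ref{sec:local} and \ref{sec:ras}, constants, including those hidden in $\lesssim$, depend only on the coefficient bounds, $c_0$, $C_\chi$, $\xi$, $\alpha$, the element degree and the mesh regularity.

\subsection{The local spaces}
For $\epsilon\in[0,1]$, define on $U_h(\omega_i^*)$ the local impedance form
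\[
\B_i(u,v)=\int_{\omega_i^*}\big(A\nabla u\cdot\nabla\bar v-k^2(V^2+\ii\epsilon)u\bar v\big)-\ii k\int_{\partial\omega_i^*}\beta_iu\bar v .
\]
Here $\beta_i=\beta$ on $\partial\Omega$, and $\beta_i$ is any measurable function with values in $[0,\beta_{\max}]$ on $\Gamma_i$. Since $k\delta\ge c_0$, the trace inequality shows that $\B_i$ is uniformly bounded in $\|\cdot\|_{k,\omega_i^*}$. Let $K_i$ be the reciprocal of its inf-sup constant on $U_h(\omega_i^*)$ in this norm. Taking real and imaginary parts gives
\begin{equation}\label{eq:coercive}
|\B_i(v,v)|\gtrsim\epsilon\|v\|_{k,\omega_i^*}^2 ,
\end{equation}
so $K_i\lesssim\epsilon^{-1}$ if $\epsilon>0$. If $\epsilon=0$, we assume that $K_i<\infty$.

The discrete Helmholtz-harmonic space and the partition of unity operator are
\begin{gather*}
\mathcal H_i=\{u\in U_h(\omega_i^*):\B_i(u,v)=0\text{ for all }v\in U_h(\omega_i^*)\text{ with }v|_{\Gamma_i}=0\},\\
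P_iv=I_h(\chi_iv)\in U_h(\Omega).
\end{gather*}
For a Lipschitz function $\eta$ with $|\eta|\le1$, we have on each element $T$ the standard bounds
\begin{equation}\label{eq:interp}
\|I_h(\eta v)\|_{L^2(T)}\lesssim\|v\|_{L^2(T)},\qquad
\|\nabla I_h(\eta v)\|_{L^2(T)}\lesssim\|\nabla v\|_{L^2(T)}+\|\nabla\eta\|_\infty\|v\|_{L^2(T)}
\end{equation}
for finite element functions $v$. In particular $\|P_iv\|_k\lesssim\|v\|_{k,\omega_i^*}$.

MS-GFEM uses the leading singular vectors of $P_i$ on $\mathcal H_i$. We use the following space instead. Let $W_i\subset L^2(\Gamma_i)$ consist of the functions that, on each face, are polynomials of degree at most $p$ in each variable. No continuity between faces is imposed. For $g\in W_i$, let $u_g\in\mathcal H_i$ solve
\begin{equation}\label{eq:ug}
\B_i(u_g,v)=\int_{\Gamma_i}g\bar v\qquad\forall v\in U_h(\omega_i^*),
\end{equation}
and set
\[
\mathcal S_i=\{u_g:g\in W_i\},\qquad n_i:=\dim\mathcal S_i\le2d(p+1)^{d-1}.
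\]

\subsection{Convergence theory}
\begin{theorem}\label{thm:local}
Let Assumptions~\ref{ass:coef}--\ref{ass:holder} hold. There is a constant $C_\star\ge1$ with the following property. Given $L\ge4$, set
\begin{equation}\label{eq:tau}
\tau=C_\star\Big(k\sqrt L+\frac L\delta+\frac{L^{1/(2\alpha)}}{\ell_a}\Big),
\end{equation}
and suppose that
\begin{equation}\label{eq:res}
p\ge C_\star\tau H,\qquad C_\star\tau h\sqrt L\le1 .
\end{equation}
Then for every $u\in\mathcal H_i$ there is $g\in W_i$ such that
\[
\|P_i(u-u_g)\|_k\lesssim K_i\,\frac\tau k\sqrt L\,e^{-L/2}\,\|u\|_{k,\omega_i^*},
\qquad
\|g\|_{L^2(\Gamma_i)}\lesssim\sqrt{L\tau}\,\|u\|_{k,\omega_i^*}.
\]
\end{theorem}

The second estimate says that the exponential accuracy does not require exponentially large data.

\begin{corollary}\label{cor:local}
Suppose in addition that $H\lesssim\delta\lesssim\ell_a$, and let $s=\max\{1,1/(2\alpha)\}$. Under the mesh condition in \eqref{eq:res}, a relative local error $CK_ie^{-L/3}$ is attained with
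\[
n_i\lesssim\big(kH\sqrt L+L^s\big)^{d-1}.
\]
For bounded $kH$, and as long as the mesh condition holds, the error is therefore at most $CK_i\exp(-cn^{\min\{1,2\alpha\}/(d-1)})$ with $n$ boundary data.
\end{corollary}
\begin{proof}
Take $p=\lceil C_\star\tau H\rceil$. Then $p\lesssim kH\sqrt L+L^s$ and $\tau/k\lesssim L^s$.
\end{proof}

\begin{remark}
Separation of variables for the Laplacian shows that the exponent $1/(d-1)$ cannot be improved by any choice of local space. Since singular vectors are optimal, Theorem~\ref{thm:local} also bounds the singular value of index $n_i+1$ of $P_i$ on $(\mathcal H_i,\|\cdot\|_{k,\omega_i^*})$.
\end{remark}

The proof needs two lemmas, which we state after rescaling to $\tau=1$. Both use the weight
\[
\varphi(t)=2t-\frac{t^2}{2L},\qquad 0\le t\le L .
\]
It satisfies $1\le\varphi'\le2$, $\varphi''=-1/L$ and $\varphi(t)\ge t$.

\begin{lemma}\label{lem:ode}
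Let $L\ge4$ and $0\le\mu\le\mu_0$. For every $f\in L^2(0,L)$ there is $z\in H^2(0,L)$ with $-z''+\mu^2z=f$ and
\[
\sum_{j=0}^2\|e^{\varphi}z^{(j)}\|_{L^2(0,L)}\le C(\mu_0)\sqrt L\,\|e^\varphi f\|_{L^2(0,L)} .
\]
\end{lemma}
\begin{proof}
For $y\in C_c^\infty(0,L)$ and a real smooth function $b$, integration by parts gives
\[
\|y'+by\|^2=\|y'\|^2+\|by\|^2-\int_0^Lb'|y|^2 .
\]
For $b=\varphi'-\mu$ the right-hand side is at least $L^{-1}\|y\|^2$. For $b=\varphi'+\mu$ it is at least $\|y\|^2$. Since
$e^{-\varphi}(\partial_t^2-\mu^2)e^{\varphi}=(\partial_t+\varphi'+\mu)(\partial_t+\varphi'-\mu)$, it follows that
\[
\|e^{-\varphi}y\|\le\sqrt L\,\|e^{-\varphi}(y''-\mu^2y)\|\qquad\forall y\in C_c^\infty(0,L).
\]
The Hahn--Banach theorem, applied to the functional $-y''+\mu^2y\mapsto\int fy$, gives a distributional solution $z$ with $\|e^\varphi z\|\le\sqrt L\|e^\varphi f\|$. The equation then bounds $z''$. The bound for $z'$ follows by interpolation on intervals of length between $1$ and $2$, on which $e^\varphi$ varies by a bounded factor.
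\end{proof}

For a face $F$, let $\mathcal C_\mu(F)$ be the span of the Neumann eigenfunctions of the Laplacian on $F$ with eigenvalue at most $\mu^2$. These are products of cosines.

\begin{lemma}\label{lem:main}
There are constants $\mu_0,C\ge1$ and $c>0$ with the following property. Let $D$ be a box that is a union of elements and has side lengths at least $L\ge4$. Let $F$ be a face of $D$, let $t$ denote the distance to $F$, and let $S=F\times(0,L)$. Assume the following.
\begin{itemize}
\item[(i)] $a_{\min}\le a\le a_{\max}$ on $S$, and $|a(x)-a(x')|\le\varpi$ for $x,x'\in S$ with $|x-x'|\le1$.
\item[(ii)] $\Pi$ is an orthogonal projection in $L^2(F)$ with $\|g-\Pi g\|\le\theta\|g\|$ for all $g\in\mathcal C_{\mu_0}(F)$.
\item[(iii)] $w\in U_h(D)$, and there are complex functions $q$ and $b$ with $|q|,|b|\le\sigma$ such that
\begin{equation}\label{eq:w}
\int_Sa\nabla w\cdot\nabla\bar v+\int_Sqw\bar v+\int_{\partial S}bw\bar v=0
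\end{equation}
for all $v\in U_h(D)$ supported in $\{t<L\}$.
\end{itemize}
If $\sigma+h+\varpi+\theta\le c/\sqrt L$, then
\[
\|w\|_{H^1(F\times(0,2))}\le C\sqrt L\,\big(\|\Pi w\|_{L^2(F)}+e^{-L/2}\|w\|_{H^1(S)}\big).
\]
\end{lemma}
\begin{proof}
Norms without a subscript are those of $L^2(S)$. Put
\[
\|v\|_\pm=\|e^{\pm\varphi}v\|+\|e^{\pm\varphi}\nabla v\|,\qquad X=\|w\|_-,\qquad\mathcal E=e^{-L/2}\|w\|_{H^1(S)} .
\]
The part of $X$ coming from $t\ge L/2$ is at most $2\mathcal E$. Covering $S$ by boxes with sides between $1$ and $2$ gives $\|e^{\pm\varphi}v\|_{L^2(\partial S)}\lesssim\|v\|_\pm$. Fix a smooth cutoff $0\le\zeta(t)\le1$, with uniformly bounded derivatives, that equals $1$ for $t\le L/2$ and $0$ for $t\ge L/2+1$.

We may assume $h\le1/2$ and $\sigma\le1$. If $v\in H^1(D)$ is continuous and vanishes for $t\ge L/2+1$, then $I_hv$ is admissible in \eqref{eq:w}. Hence
\begin{equation}\label{eq:test}
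\Big|\int_Sa\nabla w\cdot\nabla\bar v\Big|\lesssim X\big(\sigma\|v\|_++\|v-I_hv\|_+\big).
\end{equation}

\emph{Step 1: a weighted Caccioppoli inequality.} Take $v=\zeta^2e^{-2\varphi}w$. Then $\|v\|_+\lesssim X$. Elementwise superapproximation \cite{NS} gives $\|v-I_hv\|_+\lesssim hX$. So \eqref{eq:test} yields
\[
\|\zeta e^{-\varphi}\nabla w\|^2\lesssim(\sigma+h)X^2+X\|e^{-\varphi}w\| .
\]
If $\sigma+h$ is small enough, we obtain
\begin{equation}\label{eq:cacc}
X\le C_1\big(\|e^{-\varphi}w\|+\mathcal E\big),\qquad C_1\ge1 .
\end{equation}

\emph{Step 2: the high tangential modes.} Set $\mu_0=2C_1$. Let $\Pi_0$ be the orthogonal projection onto $\mathcal C_{\mu_0}(F)$, applied for each $t$, and let $Y=\|e^{-\varphi}\Pi_0w\|$. Parseval's identity gives $\|e^{-\varphi}(w-\Pi_0w)\|\le X/\mu_0$. With \eqref{eq:cacc},
\begin{equation}\label{eq:XY}
X\le2C_1(Y+\mathcal E).
\end{equation}

\emph{Step 3: the low tangential modes.} Apply Lemma~\ref{lem:ode} to each cosine coefficient of $f=e^{-2\varphi}\Pi_0w$. This gives $z\in H^2(S)$ with $z(\cdot,t)\in\mathcal C_{\mu_0}(F)$, $-\Delta z=f$ and
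\[
Z:=\sum_{j=0}^2\|e^\varphi\nabla^jz\|\lesssim\sqrt L\,Y .
\]
The normal derivative of $z$ vanishes on the lateral faces of $S$. Green's formula gives
\begin{equation}\label{eq:green}
\int_S\zeta e^{-2\varphi}|\Pi_0w|^2=\int_S\nabla w\cdot\nabla(\zeta\bar z)+\int_Sw\,(2\zeta'\partial_t\bar z+\zeta''\bar z)+\int_Fw\,\partial_t\bar z .
\end{equation}
The left-hand side is at least $Y^2-\mathcal E^2$. We estimate the three terms on the right.

Extend $a$ by even reflection and mollify it at unit scale. The result $\tilde a\ge a_{\min}$ satisfies $|a-\tilde a|+|\nabla\tilde a|+|\nabla^2\tilde a|\lesssim\varpi$. For $v=\zeta z/\tilde a$ we therefore have
\[
\Big|\int_S\nabla w\cdot\nabla(\zeta\bar z)-\int_Sa\nabla w\cdot\nabla\bar v\Big|\lesssim\varpi XZ .
\]
Since $d\le3$, the interpolation estimate for $H^2$ functions gives $\|v-I_hv\|_+\lesssim hZ$, and clearly $\|v\|_+\lesssim Z$. By \eqref{eq:test}, the first term in \eqref{eq:green} is $O((\varpi+\sigma+h)XZ)$.

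The second term is supported in $t\ge L/2$, so it is $O(\mathcal EZ)$.

For the third, note that $g=\partial_tz(\cdot,0)$ lies in $\mathcal C_{\mu_0}(F)$ and that $\|g\|_{L^2(F)}\lesssim Z$. Thus
\[
\Big|\int_Fw\bar g\Big|\le\big(\theta\|w\|_{L^2(F)}+\|\Pi w\|_{L^2(F)}\big)\|g\|_{L^2(F)}\lesssim\big(\theta X+\|\Pi w\|_{L^2(F)}\big)Z .
\]
Inserting $Z\lesssim\sqrt LY$, we arrive at
\[
Y\lesssim\sqrt L\,\big((\sigma+h+\varpi+\theta)X+\|\Pi w\|_{L^2(F)}+\mathcal E\big).
\]
For $c$ small enough, the first term is absorbed by means of \eqref{eq:XY}. Hence $X\lesssim\sqrt L(\|\Pi w\|_{L^2(F)}+\mathcal E)$. The claim follows because $\varphi\le4$ on $(0,2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\Pi$ be the $L^2(\Gamma_i)$-orthogonal projection onto $W_i$. It acts face by face.

We first check that polynomials resolve the low modes. Let $g\in\mathcal C_{\mu_0\tau}(F)$ and $j=p+1$. In each coordinate direction, $\|\partial^jg\|\le(\mu_0\tau)^j\|g\|$. By Young's inequality, the Taylor remainder in that direction has norm at most
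\[
\frac{H^j}{j!}\|\partial^jg\|\le\Big(\frac{e\mu_0\tau H}{j}\Big)^j\|g\|\le2^{-j}\|g\|,
\]
provided $C_\star\ge2e\mu_0$. There are at most two directions, so $\|g-\Pi g\|\le2^{-p}\|g\|$.

For $y\in U_h(\Omega)$, let $w_y\in U_h(\omega_i^*)$ solve the adjoint problem
\[
\B_i(v,w_y)=(P_iv,y)_k\qquad\forall v\in U_h(\omega_i^*).
\]
Then $\|w_y\|_{k,\omega_i^*}\lesssim K_i\|y\|_k$. Define $\mathcal T:W_i\to U_h(\Omega)$ by $\mathcal Tg=P_iu_g$. By \eqref{eq:ug},
\[
(\mathcal Tg,y)_k=\B_i(u_g,w_y)=\int_{\Gamma_i}g\,\overline{w_y},\qquad\text{that is,}\qquad\mathcal T^*y=\Pi w_y .
\]

Let $F\subset\Gamma_i$ be a face. Since $L/\tau\le\delta$, we have $P_iv=0$ for every $v$ supported within distance $L/\tau$ of $F$. After the change of variables $x\mapsto\tau x$, the function $w_y$ therefore satisfies the hypotheses of Lemma~\ref{lem:main} with mesh size $\tau h$ and
\[
\sigma\lesssim k/\tau,\qquad\varpi=(\tau\ell_a)^{-\alpha},\qquad\theta=2^{-p}.
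\]
By \eqref{eq:tau} and \eqref{eq:res}, which also imply $p\ge C_\star^2L$, the sum of these four quantities is at most $c/\sqrt L$ when $C_\star$ is large enough. Let $\Sigma$ be the set of points of $\omega_i^*$ within distance $2/\tau$ of $\Gamma_i$. Scaling back and summing over the faces gives
\begin{equation}\label{eq:layer}
\|w_y\|_{\tau,\Sigma}\lesssim\sqrt L\Big(\sqrt\tau\,\|\mathcal T^*y\|_{L^2(\Gamma_i)}+e^{-L/2}\,\frac\tau k\,K_i\|y\|_k\Big).
\end{equation}

Now let $u\in\mathcal H_i$ with $\|u\|_{k,\omega_i^*}=1$, and put $\eta=(1-\tau\dist(\cdot,\Gamma_i))_+$. The function $w_y-I_h(\eta w_y)$ vanishes on $\Gamma_i$. By \eqref{eq:interp} and $k\le\tau$,
\[
|(P_iu,y)_k|=|\B_i(u,w_y)|=|\B_i(u,I_h(\eta w_y))|\lesssim\|w_y\|_{\tau,\Sigma}.
\]
With \eqref{eq:layer}, this shows that $|(P_iu,y)_k|\le R\|\mathcal T^*y\|+\rho\|y\|_k$ for all $y$, where
\[
R=C\sqrt{L\tau},\qquad\rho=CK_i(\tau/k)\sqrt Le^{-L/2}.
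\]
The right-hand side of this inequality is the support function of the compact convex set $\{\mathcal Tg+e:\|g\|\le R,\ \|e\|_k\le\rho\}$. Hence $P_iu$ belongs to that set, which is the assertion.
\end{proof}

\begin{remark}
Polynomials entered only through the bound $\theta\le c/\sqrt L$. One may equally use the cosines $\mathcal C_{\mu_0\tau}(F)$, for which $\theta=0$. One may also use hat functions on a face mesh of size $h_\Gamma\le c\tau^{-1}L^{-1/4}$, for which $\theta\lesssim(\tau h_\Gamma)^2$. The proof applies to the undiscretized problem as well, with $h=0$ and $I_h$ the identity.
\end{remark}

\section{Two-level RAS methods}\label{sec:ras}
\subsection{The preconditioner}
In this section the mesh is quasi-uniform and $kh\le1$. Let $\epsilon\in(0,1]$ and
\[
\B^\epsilon(u,v)=\B(u,v)-\ii\epsilon k^2\int_\Omega u\bar v ,
\]
and use the same $\epsilon$ in the local forms $\B_i$. Estimate \eqref{eq:coercive} also holds for $\B^\epsilon$ on $\Omega$. The coarse space is
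\[
\mathcal S(\Omega)=\sum_{i=1}^NP_i\mathcal S_i .
\]
Let $E_i:U_h(\omega_i^*)\to U_h(\Omega)$ be the nodewise extension by zero. Following \cite{MASZ}, define $\pi_iv\in U_h(\omega_i^*)$ and $\pi_{\mathcal S}v\in\mathcal S(\Omega)$ by
\begin{align*}
\B_i(\pi_iv,w)&=\B^\epsilon(v,E_iw)&&\forall w\in U_h(\omega_i^*),\\
\B^\epsilon(\pi_{\mathcal S}v,w)&=\B^\epsilon(v,w)&&\forall w\in\mathcal S(\Omega),
\end{align*}
and set
\[
Gv=\sum_iP_i\pi_iv+\pi_{\mathcal S}\Big(v-\sum_iP_i\pi_iv\Big).
\]
Let $\mathbf B^\epsilon$, $\mathbf B_i$, $\mathbf E_i$, $\mathbf P_i$ and $\mathbf G$ be the corresponding matrices, and let the columns of $\mathbf E_0$ be a basis of $\mathcal S(\Omega)$. Then $\mathbf G=\mathbf M^{-1}\mathbf B^\epsilon$, where
\begin{equation}\label{eq:M}
\mathbf M^{-1}=\mathbf M_1^{-1}+\mathbf E_0(\mathbf E_0^*\mathbf B^\epsilon\mathbf E_0)^{-1}\mathbf E_0^*(\mathbf I-\mathbf B^\epsilon\mathbf M_1^{-1}),\qquad
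\mathbf M_1^{-1}=\sum_i\mathbf P_i\mathbf B_i^{-1}\mathbf E_i^\top .
\end{equation}
We apply $\mathbf M^{-1}$ to the original system $\mathbf{Bu}=\mathbf F$. The coarse functions \eqref{eq:ug} are computed with the matrices $\mathbf B_i$ that already occur in $\mathbf M_1^{-1}$, so they require no further local factorization.

\subsection{Convergence of preconditioned GMRES}
We use $\|\cdot\|_k$ also for coefficient vectors and for the induced matrix norm.

\begin{theorem}\label{thm:global}
Let Assumptions~\ref{ass:coef}--\ref{ass:holder} hold, and let the inf-sup constant of $\B$ on $U_h(\Omega)$ be at least $1/K$, where $K\ge1$. There is a constant $C_0\ge4$ with the following property. Given $\Lambda\in(0,1)$, set
\[
\epsilon=\frac\Lambda{4K},\qquad L=C_0+8\log\frac K{\Lambda kh},
\]
and suppose that \eqref{eq:res} holds with $\tau$ given by \eqref{eq:tau}. Then
\[
\|\mathbf I-\mathbf M^{-1}\mathbf B\|_k\le\Lambda .
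\]
The preconditioned residuals of GMRES in the inner product $(\cdot,\cdot)_k$ satisfy $\|\mathbf r_j\|_k\le\Lambda^j\|\mathbf r_0\|_k$. Those of Euclidean GMRES satisfy $\|\mathbf r_j\|_2\lesssim(kh)^{-1}\Lambda^j\|\mathbf r_0\|_2$.
\end{theorem}
\begin{proof}
Let $v\in U_h(\Omega)$ and $u_i=v|_{\omega_i^*}-\pi_iv$. If $w$ vanishes on $\Gamma_i$, then $\B^\epsilon(v,E_iw)=\B_i(v,w)$. Hence $u_i\in\mathcal H_i$. For general $w$, the function $E_iw$ is supported in the closure of $\widehat\omega_i$, and the inverse inequality gives $\|E_iw\|_k\lesssim(kh)^{-1}\|w\|_{k,\omega_i^*}$. With \eqref{eq:coercive},
\[
\|u_i\|_{k,\omega_i^*}\lesssim(\epsilon kh)^{-1}\|v\|_{k,\widehat\omega_i}.
\]
Choose $g_i$ for $u_i$ by Theorem~\ref{thm:local}. Since $K_i\lesssim\epsilon^{-1}$ and $(\tau/k)\sqrt L\le(kh)^{-1}$,
\[
\|P_i(u_i-u_{g_i})\|_k\lesssim(\epsilon kh)^{-2}e^{-L/2}\|v\|_{k,\widehat\omega_i}.
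\]
We have $\sum_iP_i(v|_{\omega_i^*})=v$, and $\pi_{\mathcal S}$ fixes the coarse space. Therefore
\[
v-Gv=(I-\pi_{\mathcal S})\sum_iP_i(u_i-u_{g_i}).
\]
Coercivity gives $\|I-\pi_{\mathcal S}\|_k\lesssim\epsilon^{-1}$. By finite overlap,
\[
\|\mathbf I-\mathbf G\|_k\le C\epsilon^{-3}(kh)^{-2}e^{-L/2}\le\Lambda/2
\]
for $C_0$ large enough.

It remains to remove the absorption. The form $\B-\B^\epsilon$ has norm at most $\epsilon$. So $\mathbf J=(\mathbf B^\epsilon)^{-1}\mathbf B$ satisfies
\[
\|\mathbf I-\mathbf J\|_k\le\frac{\epsilon K}{1-\epsilon K}\le\frac\Lambda3 .
\]
From $\mathbf I-\mathbf M^{-1}\mathbf B=(\mathbf I-\mathbf J)+(\mathbf I-\mathbf G)\mathbf J$ we get
$\|\mathbf I-\mathbf M^{-1}\mathbf B\|_k\le\frac\Lambda3+\frac\Lambda2\cdot\frac43=\Lambda$.

The GMRES residual is no larger than $(\mathbf I-\mathbf M^{-1}\mathbf B)^j\mathbf r_0$ in the norm being minimized. This gives the first residual bound. The second follows because the equivalence constants between the two norms have ratio $O((kh)^{-1})$.
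\end{proof}

\begin{corollary}\label{cor:global}
In the setting of Theorem~\ref{thm:global}, let $\alpha\ge1/2$, $H\lesssim\delta\lesssim\ell_a$, and $h\sim k^{-1-\gamma}$ with $\gamma>0$. Suppose that $K/\Lambda$ is bounded by a fixed power of $k$. Then, for sufficiently large $k$, the rate $\Lambda$ is attained with
\[
n_i\lesssim\big(kH\sqrt{\log k}+\log k\big)^{d-1},
\]
where the constant also depends on $\gamma$ and on that power.
\end{corollary}
\begin{proof}
Here $L\sim\log k$ and $\tau\lesssim kL$. Thus $\tau h\sqrt L\lesssim k^{-\gamma}L^{3/2}\to0$, and we may take $p=\lceil C_\star\tau H\rceil$.
\end{proof}

\begin{remark}
With $N\sim H^{-d}$ and $kH\ge\sqrt{\log k}$, the coarse space in Corollary~\ref{cor:global} has dimension $O(k^{d-1}H^{-1}(\log k)^{(d-1)/2})$. The same data work simultaneously for all media that obey the given bounds. Moreover, each $u_g$ depends analytically on the coefficients, since it solves a linear system with a fixed right-hand side. Eigenspaces need a spectral gap for this property; parameter-dependent MS-GFEM spaces are studied in \cite{ABSY}.
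\end{remark}

\section{A lower bound for rough coefficients in three dimensions}\label{sec:lower}
We now show that Assumption~\ref{ass:holder} cannot simply be omitted, whatever data are used. We work at the continuous level with $k=0$, where the impedance condition becomes a Neumann condition. Let
\[
Q=(0,\pi)^2,\qquad\omega^*=Q\times(0,3),\qquad\omega=Q\times(1,3),\qquad\Gamma=Q\times\{0\},
\]
with coordinates $(x_1,x_2,t)$. The other five faces of $\omega^*$ belong to the physical boundary. An \emph{admissible datum} is a real $g\in(H^{1/2}(\Gamma))'$ with $\langle g,1\rangle=0$. It defines $u_g^A\in H^1(\omega^*)/\mathbb R$ by
\[
\int_{\omega^*}A\nabla u_g^A\cdot\nabla v=\langle g,v\rangle\qquad\forall v\in H^1(\omega^*).
\]

\begin{theorem}\label{thm:lower}
For every $\kappa\in(0,1/2)$ there are $b,c>0$ with the following property. For every $n\ge1$ and every $n$-dimensional space $W$ of admissible data, there are a scalar coefficient $a$ with $\|a-1\|_{L^\infty}\le\kappa$ and an admissible datum $\phi$ with $\|\phi\|_{L^2(\Gamma)}=1$ such that
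\[
\inf_{g\in W}\|\nabla(u^{aI}_\phi-u^{aI}_g)\|_{L^2(\omega)}\ge c\,n^{-b}.
\]
\end{theorem}

The energy of $u_\phi^{aI}$ is bounded by an absolute constant, so this is a lower bound for the relative error. The space $W$ is arbitrary, and no bound is imposed on the size of $g$. By contrast, the bound $\exp(-c\sqrt n)$ of \cite{HMP} for spectral spaces is uniform over coefficients of bounded contrast.

The idea is to construct a solution $w_0$ that has zero Cauchy data on $\Gamma$ but decays only polynomially towards $\Gamma$. No boundary datum can detect $w_0$. A large multiple of it is then used to absorb, at depth about $n^{-1/2}$, a second solution whose trace is orthogonal to $W$. Their sum violates the conclusion of Lemma~\ref{lem:main}.

In the rest of this section, a \emph{solution} on a layer $Q\times I$ means a weak solution with zero flux through $\partial Q\times I$.

\subsection{Absorbing a small solution}
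\begin{lemma}\label{lem:absorb}
There is an absolute constant $c_1>0$ with the following property. Let $I$ be an interval of length $r\le1$, let $\kappa'\in(0,1)$, and let $D=\diag(d_1,d_2,1)$ be constant and positive definite. Let $u$ and $v$ be solutions for $D$ that are smooth on the closure of $Q\times I$, with $\inf|\nabla u|>0$. Suppose that
\[
\int_Q\partial_tv(\cdot,t)=0\quad(t\in I),\qquad\|v\|_{W^{1,\infty}}\le c_1\kappa'r\inf|\nabla u| .
\]
Let $0\le\zeta(t)\le1$ be smooth, constant near both ends of $I$, and such that $|\zeta'|\le2/r$. Then $w=u+\zeta v$ is a solution for a symmetric coefficient $A$ with $|A-D|\le\kappa'$ and $A=D$ near both ends of $I$.
\end{lemma}
\begin{proof}
Let $m(x_2,t)$ be the mean of $\partial_tv$ over $x_1$, and set
\[
\Psi_1=\int_0^{x_1}\big(\partial_tv(s,x_2,t)-m(x_2,t)\big)\,ds,\qquad\Psi_2=\int_0^{x_2}m(s,t)\,ds .
\]
Then $\partial_1\Psi_1+\partial_2\Psi_2=\partial_tv$, and $(\Psi_1,\Psi_2)$ has zero normal component on $\partial Q$. With $R=-\zeta'(\Psi_1,\Psi_2,v)$, the field
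\[
D\nabla w+R=D\nabla u+\zeta D\nabla v-\zeta'(\Psi_1,\Psi_2,0)
\]
is divergence-free and has zero lateral flux. Put $e=\nabla w$ and
\[
A=D+\frac{Re^\top+eR^\top}{|e|^2}-\frac{(R\cdot e)\,ee^\top}{|e|^4}.
\]
Then $A\nabla w=D\nabla w+R$ and $|A-D|\le3|R|/|e|$. Finally, $|R|+|\nabla(\zeta v)|\le Cr^{-1}\|v\|_{W^{1,\infty}}$. For small $c_1$ this gives $|e|\ge\frac12\inf|\nabla u|$ and $|A-D|\le\kappa'$.
\end{proof}

\subsection{A solution with zero Cauchy data}
The next lemma is a self-similar form of the construction in \cite{Plis,Miller}.

\begin{lemma}\label{lem:cascade}
Let $\kappa'\in(0,1/4)$. There are constants $\ell\ge1$, $\vartheta\in(0,1/4]$ and $j_0\in\mathbb N$, a symmetric coefficient $A_0$ with $|A_0-I|\le\kappa'$, and a Lipschitz function $w_0$ on $\omega^*$ such that:
\begin{itemize}
\item[(i)] $w_0=0$ on $\Gamma$, and $\int_{\omega^*}A_0\nabla w_0\cdot\nabla v=0$ for all $v\in H^1(\omega^*)$ that vanish for $t\ge2$;
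\item[(ii)] with $t_j=\ell2^{-j}$, the layers $\Sigma_j=Q\times(t_j,t_j+2^{-j})$, $j\ge j_0$, lie in $\{t<1\}$;
\item[(iii)] $A_0=I$ on $\omega$ and on each $\Sigma_j$, and $|\nabla w_0|\ge\vartheta^j$ on $\Sigma_j$.
\end{itemize}
\end{lemma}
\begin{proof}
We proceed in the direction of increasing $t$. For a large integer $\nu$, we first convert the harmonic function $e^{(\nu+1)t}\cos((\nu+1)x_1)$ into a positive multiple of $e^{\nu t}\cos(\nu x_2)$. Let
\[
D=\diag\Big(\frac{\nu^2}{(\nu+1)^2},\frac{(\nu+1)^2}{\nu^2},1\Big),\qquad
u_1=e^{\nu t}\cos((\nu+1)x_1),\qquad u_2=e^{(\nu+1)t}\cos(\nu x_2).
\]
Both $u_1$ and $u_2$ are solutions for $D$. Their gradients do not vanish, and $u_2$ grows faster than $u_1$. The conversion has four stages.
\begin{itemize}
\item[(a)] For any smooth $\gamma(t)$, the function $\exp(\int^t\gamma)\cos((\nu+1)x_1)$ is a solution for the coefficient $\diag((\gamma'+\gamma^2)/(\nu+1)^2,1,1)$. Letting $\gamma$ decrease from $\nu+1$ to $\nu$ over a unit interval, with $|\gamma'|\le2$, we reach a multiple of $u_1$.
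\item[(b)] Using Lemma~\ref{lem:absorb}, switch on a sufficiently small positive multiple of $u_2$.
\item[(c)] Continue with the coefficient $D$ until this multiple dominates sufficiently. Then switch off $u_1$ using Lemma~\ref{lem:absorb}.
\item[(d)] As in (a), lower the growth rate of $u_2$ from $\nu+1$ to $\nu$.
\end{itemize}
The solution and its flux are continuous between the stages. If Lemma~\ref{lem:absorb} is used with $\kappa'/2$, all coefficients are within $C/\nu+\kappa'/2$ of $I$.

Choose an even integer $m_0\ge2C/\kappa'$. Perform the conversion for $\nu=2m_0-1,\dots,m_0$, exchanging the roles of $x_1$ and $x_2$ each time. This gives a coefficient $\widehat A$ and a Lipschitz solution $\widehat w$ on some layer $Q\times(0,\ell)$, with
\[
\widehat w=e^{2m_0t}\cos(2m_0x_1)\ \text{ for }t<1,\qquad
\widehat w=\vartheta^{-1}e^{m_0(t-\ell)}\cos(m_0x_1)\ \text{ near }t=\ell,
\]
and $\widehat A=I$ in both places. By lengthening the last part, we ensure that $\vartheta\le1/4$.

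Extend $\widehat A$ and $\widehat w$ by reflection across the lateral faces. Choose $j_0$ with $2t_{j_0}\le1$. For $t_j<t<2t_j$ and $j\ge j_0$, set
\[
A_0=\widehat A(2^jx_1,2^jx_2,2^jt-\ell),\qquad w_0=\vartheta^j\,\widehat w(2^jx_1,2^jx_2,2^jt-\ell).
\]
On both sides of $t=t_j$ these formulas give the same harmonic function. For $t>2t_{j_0}$, continue the last harmonic mode with $A_0=I$. On the $j$th block, $|w_0|+|\nabla w_0|\le C(2\vartheta)^j$, which tends to zero. So the trace and the flux of $w_0$ vanish on $\Gamma$, which proves (i). Properties (ii) and (iii) hold by construction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Take $A_0$ and $w_0$ from Lemma~\ref{lem:cascade}, with a small $\kappa'$ that is fixed in Step~3. Constants may depend on $\kappa'$, but not on $n$ or $W$.

\emph{Step 1: a matrix-valued coefficient.} Let $m=\lceil\sqrt n\rceil$. Let $j\ge j_0$ be the smallest index for which $T=t_j+2^{-j}$ satisfies $Tm\le1/5$. Then $2^j\le C\sqrt n$. Let $\Phi$ be the span of the nonconstant functions $\cos(i_1x_1)\cos(i_2x_2)$ with $0\le i_1,i_2\le m$. Its dimension exceeds $n$.

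For $\phi\in\Phi$, let $w_\phi$ be the solution for $A_0$ on $Q\times(0,T)$ with $w_\phi=\phi$ at $t=T$ and zero flux on $\Gamma$. Comparing its energy with that of the $t$-independent extension of $\phi$ gives $\|\nabla w_\phi\|^2\le6Tm^2\|\phi\|^2_{L^2(Q)}$. Hence
\begin{equation}\label{eq:slow}
\|w_\phi(\cdot,t)-\phi\|_{L^2(Q)}\le\sqrt6\,Tm\|\phi\|_{L^2(Q)}\le\tfrac12\|\phi\|_{L^2(Q)},\qquad0\le t\le T .
\end{equation}
Since $\dim\Phi>n$, we can fix $\phi$ of norm one such that $w_1=w_\phi$ satisfies $\langle g,w_1\rangle=0$ for all $g\in W$.

The function $w_1$ is harmonic in $\Sigma_j$ and has zero net flux through each cross-section. By \eqref{eq:slow}, reflection and interior estimates, $\|w_1\|_{W^{1,\infty}}\le C2^{5j/2}$ on the middle third of $\Sigma_j$. Lemma~\ref{lem:absorb} therefore applies there with $D=I$, $v=w_1$ and $u=\Theta w_0$, where
\[
\Theta=C2^{7j/2}\vartheta^{-j}\le C'n^b .
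\]
Let $\zeta$ equal $1$ below this middle third and $0$ above it. We obtain a coefficient $A$ with $|A-I|\le\kappa'$, equal to $A_0$ outside the middle third. For this coefficient, $w=\Theta w_0+\zeta w_1$ satisfies the weak equation in Lemma~\ref{lem:cascade}(i). Its trace on $\Gamma$ is that of $w_1$.

Let $\eta(t)$ be a smooth cutoff equal to $1$ for $t\le1$ and to $0$ for $t\ge2$. Define
\[
f(v)=\int_{\omega^*}A\nabla v\cdot\nabla(\eta w)=\int_\omega\eta'\,(w\,\partial_tv-v\,\partial_tw).
\]
The second expression follows by subtracting $\int A\nabla w\cdot\nabla(\eta v)=0$. We have $f(1)=0$, and $w=\Theta w_0$ on $\omega$. So Poincar\'e's inequality gives
\begin{equation}\label{eq:f}
|f(v)|\le Cn^b\|\nabla v\|_{L^2(\omega)}.
\end{equation}
The first expression shows that $f(u_g^A)=\langle g,w_1\rangle$ for every admissible $g$. By the choice of $\phi$ and by \eqref{eq:slow},
\begin{equation}\label{eq:orth}
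f(u_g^A)=0\quad(g\in W),\qquad f(u_\phi^A)=\int_\Gamma\phi\,w\ge\tfrac12 .
\end{equation}
Together, \eqref{eq:f} and \eqref{eq:orth} prove the lower bound for the matrix $A$. We now keep $f$ fixed and modify the coefficient.

\emph{Step 2: a smooth coefficient.} Let $g_1,\dots,g_n$ be a basis of $W$, and set $\Xi(A')=(f(u_{g_l}^{A'}))_{l=1}^n$. Then $\Xi(A)=0$. The derivative of $\Xi$ at $A$ in the direction of a smooth symmetric matrix field $J$ has the components
\[
-\int_{\omega^*}J\nabla u_{g_l}^A\cdot\nabla(\eta w).
\]
We claim that this derivative maps onto $\mathbb R^n$. If not, there is $g\in W\setminus\{0\}$ such that, almost everywhere, $\nabla u_g^A$ or $\nabla(\eta w)$ vanishes. Both $u_g^A$ and $w$ are harmonic on $\Sigma_i$ for $i>j$, so one of them is constant there.

If $w$ equals a constant $c'$ on $\Sigma_i$, test its equation with $(w-c')1_{\{t<t_i\}}$. This shows that $w$ is constant on $\Gamma$, which contradicts \eqref{eq:orth} because $\phi$ has mean zero. Thus $u_g^A$ is constant on every such $\Sigma_i$. The same test on $\{t>t_i\}$ shows that $u_g^A$ is constant there. Letting $i\to\infty$ gives $g=0$, a contradiction. The claim is proved.

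Choose smooth symmetric fields $J_1,\dots,J_n$ such that $\Xi(A+J_s)=s+o(|s|)$, where $J_s=\sum_ls_lJ_l$. For a small $r>0$, we have $s\cdot\Xi(A+J_s)>0$ when $|s|=r$. We may also assume that $|J_s|\le\kappa'$ and $f(u_\phi^{A+J_s})\ge1/3$ when $|s|\le r$.

Extend $A$ by $I$, and let $A_\varrho$ be its mollification. As $\varrho\to0$, the solutions for $A_\varrho+J_s$ converge strongly in $H^1$ to those for $A+J_s$. The convergence is uniform in $|s|\le r$, because the solutions are uniformly Lipschitz in $s$. For small $\varrho$, Brouwer's theorem therefore gives a zero of $s\mapsto\Xi(A_\varrho+J_s)$ in this ball. At that zero, $A'=A_\varrho+J_s$ is smooth, $|A'-I|\le2\kappa'$ and $f(u_\phi^{A'})\ge1/4$. By \eqref{eq:f},
\begin{equation}\label{eq:smooth}
\|\nabla(u_\phi^{A'}-u_g^{A'})\|_{L^2(\omega)}\ge2cn^{-b}\qquad\forall g\in W
\end{equation}
for some $c>0$. Since $A'$ is smooth, unique continuation holds \cite{Hormander}. Hence $g\mapsto\nabla u_g^{A'}|_\omega$ is injective.

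\emph{Step 3: a scalar coefficient.} We use the following facts about $H$-convergence \cite{Tartar}. It is local, and it is metrizable on sets of uniformly elliptic coefficients. It is implied by uniform convergence. It implies weak $H^1$-convergence of the solutions of Neumann problems with fixed data.

Following \cite{MS}, consider a constant symmetric matrix with eigenvalues $\lambda_1,\lambda_2,\lambda_3$ within $2\kappa'$ of $1$, and let $\lambda$ be the largest of them. Let $y_1,y_2,y_3$ be coordinates along its eigenvectors, and let $\psi$ be the periodic square wave with values $\pm1$ and mean zero. The scalar coefficients
\[
\lambda\prod_{i=1}^3\big(1+b_i\psi(\nu y_i)\big),\qquad b_i=\sqrt{1-\lambda_i/\lambda},
\]
$H$-converge to this matrix as $\nu\to\infty$. Indeed, the cell problems are one-dimensional, and the $i$th factor has arithmetic mean $1$ and harmonic mean $1-b_i^2$. These scalars differ from $1$ by at most an absolute constant times $\sqrt{\kappa'}$. We fix $\kappa'$ so that this is at most $\kappa$. Approximating $A'$ uniformly by piecewise constants, we conclude that $A'$ is the $H$-limit of a sequence $a_\nu I$ with $|a_\nu-1|\le\kappa$.

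Suppose that the conclusion of the theorem fails for every $a_\nu$. Then there are $g^\nu\in W$ with
\[
\|\nabla(u_\phi^{a_\nu I}-u_{g^\nu}^{a_\nu I})\|_{L^2(\omega)}<cn^{-b}.
\]
The sequence $(g^\nu)$ is bounded. Otherwise a subsequence of $g^\nu/\|g^\nu\|$ would converge to some $g\ne0$ with $\nabla u_g^{A'}=0$ on $\omega$, contrary to Step~2. Passing to a convergent subsequence and using weak lower semicontinuity now contradicts \eqref{eq:smooth}. \qed

\begin{remark}
The coefficient in Theorem~\ref{thm:lower} depends on $W$. The theorem is therefore consistent with the success of data drawn at random for a given medium \cite{BS,CEGL,CLLW}. The construction needs two tangential variables and says nothing about $d=2$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
For box decompositions, the local eigenproblems of the MS-GFEM preconditioner can be dispensed with when the principal coefficient is scalar and H\"older continuous near the artificial boundaries, however rough the wave speed is. On meshes satisfying \eqref{eq:res}, local impedance solves with polynomial data then give exponential accuracy. With a small absorption in the preconditioner, they give a prescribed GMRES rate. For merely bounded principal coefficients in three dimensions, no fixed boundary data give more than algebraic convergence uniformly over the class, already in the zero-frequency slab problem.

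Several questions remain open. We have not shown that $\alpha=1/2$ is the smallest H\"older exponent giving the optimal rate, or that the factor $\sqrt L$ multiplying $k$ in \eqref{eq:tau} is needed. The positive results do not cover subdomains produced by graph partitioners, or jumps of $A$ that meet the artificial boundary. Finally, the constants have not been optimized and no computations are reported, so the practical cost relative to the spectral coarse space remains to be measured.

\end{document}
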